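# Lossless and Nearly Lossless Finite-State Reductions Between Random Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a finite-state protocol can convert one finite-alphabet i.i.d. process into another exactly and with no loss of entropy. Each process defines a hypersurface, and such a protocol exists if and only if the two hypersurfaces coincide. If they differ and the probabilities are algebraic, the loss is at least inverse polynomial in the number of states. For rational probabilities we construct protocols with inverse polynomial loss, where the exponent grows with the order of contact of the hypersurfaces. For a family of targets simulated by a coin of bias 1/3, the optimal exponents are unbounded, and we determine them up to an additive constant.

## 1 Introduction

A device with fixed memory that turns one random stream into another usually wastes part of the entropy it reads. More memory reduces the waste. The designer of such a device would like to know how quickly it does so, and whether some finite amount removes the waste altogether.

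Kozen and Soloviev [14] study this tradeoff for exact reductions between independent and identically distributed (i.i.d.) processes. They compare the *efficiency* of a protocol, the fraction of the input entropy that reaches the output, with its *capacity* $k=\log_2N$, where $N$ is the number of states. For several kinds of source and target they obtain efficiency $1-\Theta(1/k)$ or $1-\Theta(\log k/k)$, and they reach efficiency 1 with infinitely many states. Their building blocks are *restart protocols*, which read a codeword, emit a string, and forget everything.

Sometimes finitely many states suffice for efficiency 1. For example, flip a coin with probabilities $(p,q)$ three times. If the flips agree, report their common value. Otherwise report the position of the odd flip, and reuse the majority value as the first flip of the next round. Given the position, the majority value has odds $p^2q:pq^2=p:q$, so it is as good as a fresh flip. This seven-state protocol produces an i.i.d. stream with probabilities $(p^3,q^3,pq,pq,pq)$. For $p=1/3$, each output letter costs $7/3$ flips on average, or about 2.143 bits, which is exactly its entropy. We will see that no finite-state restart protocol does as well.

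In this paper we identify all pairs of distributions for which this happens, and we bound how close other pairs can come. Consider the ways of assigning positive weights to the input and output letters that preserve every multiplicative relation among their probabilities. These assignments form a space of some dimension $r$. Those whose input weights sum to 1 form a hypersurface $\mathcal V_\mu$, and those whose output weights sum to 1 form a hypersurface $\mathcal V_\nu$. The two meet at the true probabilities with some *order of contact* $m$, which is 1 if they are transversal and $\infty$ if they coincide.

Let $\varepsilon(N)$ be the least loss of efficiency achievable with $N$ states. In §4 and §5 we prove the following:

- For arbitrary real probabilities, a finite-state reduction with efficiency 1 exists if and only if $\mathcal V_\mu=\mathcal V_\nu$. In particular, if one exists from $\mu$ to $\nu$, then one exists from $\nu$ to $\mu$.
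- For algebraic probabilities and $m<\infty$, we have $\varepsilon(N)=\Omega(N^{-C})$ for some $C$. If $m$ is odd, we can take $C=m+O(1)$, where the additive term depends only on the multiplicative group generated by the probabilities.
- For rational probabilities and $m<\infty$, we have $\varepsilon(N)\le N^{-m/(r-1)}(\log N)^{O(1)}$.
- For each odd $m$ there is a rational target whose simulation by a coin of bias $1/3$ has optimal loss between $N^{-m-O(1)}$ and $N^{-m+o(1)}$, with an absolute constant in the first exponent.

Thus for every rational pair, the optimal loss at capacity $k$ is either eventually zero or $2^{-\Theta(k)}$. Nothing lies in between, but the constant in the exponent can be arbitrarily large.

### 1.1 Related Work

Exact conversion near the entropy bound goes back to von Neumann [19], Elias [8], Knuth and Yao [13], and Han and Hoshi [9]. We use the model of [14] throughout.

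Blume-Kohout, Croke, and Gottesman [3] implement Elias's extractor in logarithmic memory. Draper and Saad [6] sample rational distributions from fair bits with loss $\varepsilon$ in $O(\log(1/\varepsilon))$ memory, and with Harris [5] they extend this to real probabilities, counting only the memory kept between samples. Composing [3] with [6] already gives some inverse polynomial loss for rational pairs. What is new in our upper bound is the growth of the exponent with $m$. Our construction generalizes the carries used in [3], and its use of differences of floors resembles that of Kari [12].

The closest lower bounds are those of Draper and Saad [7]. For a source of fair bits, they show that $\Omega(\log(1/\varepsilon))$ memory is needed for Bernoulli$(1/3)$ and for almost every target. We borrow their shortest-path potential (§3.1) and their use of linear forms in logarithms. Their argument shows that every cycle of the protocol loses entropy. That fails for general pairs, as the example above shows. Our main task in §4 is to show that lossy transitions must be frequent even when lossless cycles are available.

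Parry and Tuncel [17] and Marcus and Tuncel [15] study finite-to-one codes between Markov chains through polynomials over the group of weights, the latter using a positivity theorem of Handelman [10]. We use the same algebra. Their codes preserve length, whereas a protocol reads and writes at different rates. Mossel and Peres [16] use Pólya's positivity theorem to simulate coins of unknown bias by finite automata. The identity $p^3+3pq+q^3=1$ is familiar from the study of proper maps between balls [4].

## 2 Definitions

Let $\mu$ and $\nu$ be distributions on finite alphabets $\Sigma$ and $\Gamma$. Each alphabet has at least two letters, all of positive probability. Both distributions extend multiplicatively to strings. The entropy $H$ is measured in nats. Implicit constants may depend on $\mu$ and $\nu$, and $\tilde O$ hides polylogarithmic factors.

### 2.1 Protocols and Loss

A *protocol* is a map $\delta:S\times\Sigma\to S\times\Gamma^*$ with a start state from which every state is reachable. If $\delta(s,a)=(s',y)$, then in state $s$ the protocol reads $a$, emits $y$, and moves to $s'$. It is a *reduction from $\mu$ to $\nu$* if, on i.i.d. input with distribution $\mu$, its output is almost surely infinite and is i.i.d. with distribution $\nu$.

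Let $y_n$ be the output after $n$ steps. The *efficiency* is the constant to which $|y_n|H(\nu)/(nH(\mu))$ converges in probability. We consider only reductions for which it exists. For finite-state protocols the convergence is then almost sure, by the ergodic theorem for Markov chains. The *loss* is 1 minus the efficiency. We write $\varepsilon(N)$ for the least loss of a reduction with at most $N$ states, or 1 if there is none.

### 2.2 Weights

Let $G$ be the multiplicative group generated by the numbers $\mu(a)$ and $\nu(b)$. It is isomorphic to $\mathbb Z^r$ for some $r\ge1$, its *rank*. Fix a basis, so that each $g\in G$ has an exponent vector in $\mathbb Z^r$. We write $\|g\|$ for the Euclidean norm of this vector and $\langle\theta,g\rangle$ for its inner product with $\theta\in\mathbb R^r$. The homomorphisms from $G$ to the positive reals are the maps
$$\chi_\theta(g)=g\exp\langle\theta,g\rangle .$$

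The group ring $\mathbb Z[G]$ consists of the finite formal sums $A=\sum_gA_g[g]$, with $[g][g']=[gg']$. It is a ring of Laurent polynomials in $r$ variables, so it has unique factorization. The sums with nonnegative coefficients form $\mathbb N[G]$, and we regard them as multisets of weights. Define $A(\theta)=\sum_gA_g\chi_\theta(g)$, so that $A(0)$ is the total weight of $A$. The two distributions are represented by
$$P=\sum_{a\in\Sigma}[\mu(a)],\qquad Q=\sum_{b\in\Gamma}[\nu(b)].$$

Let $\lambda\in\mathbb R^r$ be the vector with $\langle\lambda,g\rangle=\ln g$ for all $g$, and let $\partial$ denote differentiation in the direction $\lambda$. Then
$$\partial A(\theta)=\sum_gA_g\chi_\theta(g)\ln g.\tag{2.1}$$

### 2.3 Order of Contact

Define
$$\mathcal V_\mu=\{\theta: P(\theta)=1\},\qquad \mathcal V_\nu=\{\theta: Q(\theta)=1\}.$$
Both sets contain $0$. By (2.1), $\partial P<0$ everywhere, and $P$ decreases from $\infty$ to $0$ along each line parallel to $\lambda$. Hence $\mathcal V_\mu$ is a connected hypersurface, parametrized by
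$$\theta(\xi)=\xi+\alpha(\xi)\lambda,\qquad \xi\in\lambda^\perp,$$
where $\alpha$ is real analytic and $\alpha(0)=0$. Likewise, $\mathcal V_\nu$ meets each such line exactly once.

The *order of contact* $m\ge1$ is the order of vanishing of $Q(\theta(\xi))-1$ at $\xi=0$. By analyticity, $m=\infty$ if and only if $\mathcal V_\mu=\mathcal V_\nu$. If $r=1$, both sets are $\{0\}$ and $m=\infty$.

### 2.4 Classical Facts

A *sampler* is a finite automaton that reads at least one input letter, halts almost surely, and returns a value. We need four known results.

**(F1) Markov chain tree theorem** [1]. In a finite irreducible Markov chain, let each state independently choose one successor according to its transition probabilities. The stationary probability of a state $i$ is proportional to the probability that every state then has a path to $i$.

**(F2) Pólya's theorem** [11, Theorem 56]. If a homogeneous real polynomial in $z_1,\dots,z_j$ is positive on the closed standard simplex, then its product with a sufficiently high power of $z_1+\dots+z_j$ has nonnegative coefficients.

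**(F3) Baker's theorem** [2, Theorem 3.1]. If $G$ consists of algebraic numbers, there is a $\kappa$, depending only on $G$ and its basis, such that $|\ln g|\ge(2+\|g\|)^{-\kappa}$ for all $g\ne1$ in $G$.

**(F4) Rational sampling** [13, 18, 19]. A distribution on $j$ outcomes whose probabilities have a common denominator of $\beta$ bits has a sampler with $O(j\beta)$ states that reads $O(1+\log j)$ letters on average. It feeds von Neumann's fair bits to a Knuth–Yao tree with an extra outcome for rejection.

## 3 Basic Results

### 3.1 Tight and Lossy Transitions

We first charge the loss of a protocol to its individual transitions. Consider a reduction with at most $N$ states and loss $\varepsilon$. If the input $x$ produces the output $y$ from the start state, then
$$\mu(x)\le\nu(y).\tag{3.1}$$
The same holds for the input and output of any cycle, since otherwise repeating the cycle would violate (3.1). Therefore $\mu(x)/\nu(y)$ has a maximum $w(s)\in G$ over the paths from the start state to $s$, attained on a simple path.

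For a transition $e$ given by $\delta(s,a)=(s',y)$, define
$$\sigma(e)=\frac{w(s')\,\nu(y)}{w(s)\,\mu(a)}\in G .$$
By maximality, $\sigma(e)\ge1$. Call $e$ *tight* if $\sigma(e)=1$ and *lossy* otherwise. Along any path from $s$ to $s'$ with input $x$ and output $y$,
$$w(s')\,\nu(y)=w(s)\,\mu(x)\prod_e\sigma(e).\tag{3.2}$$

**Lemma 3.1.**

1. *Every transition emits $O(N)$ letters, and $\|w(s)\|$ and $\|\sigma(e)\|$ are $O(N)$.*
2. *At most $2^{O(N)}$ paths of tight transitions have the same endpoints and the same output.*
3. *If $\pi(e)$ are the long-run frequencies of the transitions in any recurrent class of states, then $\varepsilon H(\mu)=\sum_e\pi(e)\ln\sigma(e)$.*

*Proof.* (1) By (3.1), a path of length at most $N$ from the start state emits $O(N)$ letters. Every transition lies on such a path, and every $w(s)$ is attained on one.

(2) Let the endpoints be $s,s'$ and the output be $y$. Precede each path by a fixed path attaining $w(s)$, with output $y_0$. The resulting inputs all have probability $w(s')\nu(y_0y)$, so none is a prefix of another. Their total probability is at most $\nu(y_0y)$. Hence there are at most $1/w(s')=2^{O(N)}$ of them.

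(3) Apply (3.2) to the first $n$ steps of a run that enters the class, take logarithms, and divide by $n$. The claim follows from the strong law of large numbers for the input and output streams. ∎

We write $f$ for the total frequency of lossy transitions in a recurrent class, maximized over the classes. By (3), $\varepsilon=0$ if and only if $f=0$.

### 3.2 Networks

Next we build protocols from multisets of weights. Intuitively, reading a letter splits a weight in the proportions $\mu$, and writing a letter merges weights that stand in the proportions $\nu$. No entropy is lost if the pieces fit together exactly.

Formally, let $U,V\in\mathbb N[G]$ be nonzero. Create a *reader* $u$ of weight $w(u)$ for each member of $U$, and a *writer* $v$ of weight $w(v)$ for each member of $V$.

- A reader has one *inlet* of weight $w(u)$, and an *outlet* of weight $w(u)\mu(a)$ for each $a\in\Sigma$.
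- A writer has an inlet $(v,b)$ of weight $w(v)\nu(b)$ for each $b\in\Gamma$, and one outlet of weight $w(v)$.

Match as many outlets as possible one-to-one with inlets of equal weight. The inlets form the multiset $U+VQ$ and the outlets form $UP+V$. The unmatched inlets and outlets are therefore the positive and negative parts of
$$R=U(1-P)-V(1-Q).\tag{3.3}$$
Since $R(0)=0$, the two parts have the same total weight $\rho$.

A token moves through this network. On entering a reader, it reads a letter and leaves by the corresponding outlet. On entering $(v,b)$, it emits $b$ and leaves by the outlet of $v$. From a matched outlet it goes to the matching inlet. From an unmatched outlet it calls a *repair sampler*, which picks an unmatched inlet with probability proportional to its weight. Initially, a *start sampler* picks a writer with probability proportional to its weight and places the token at its outlet.

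The successive inlets visited form a Markov chain. The weights are a stationary measure for it, since the flow through each outlet equals its weight. This measure is positive, so the inlets split into closed irreducible classes. All inlets of a writer lie in one class, and at most one class uses the repair sampler. Every other class is itself a network with $R=0$. Such a class has both readers and writers, because $\mathbb Z[G]$ has no zero divisors.

**Lemma 3.2.** *Suppose that the chain is irreducible and that the required samplers exist. Then the network defines a reduction from $\mu$ to $\nu$ whose states are the readers and the states of the samplers. If $R=0$, its loss is $0$. Otherwise its loss is $O(\rho(L+\tau)/U(0))$, where $L$ bounds $|\ln g|$ on the support of $R$, and $\tau$ is the expected number of letters read by the repair sampler.*

*Proof.* When the token passes directly from one writer to another, the weight of the writer strictly increases. Hence finitely many letters are emitted between two reads, and we have a protocol.

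Observe the chain only at the inlets of writers. The observed chain has stationary distribution proportional to $w(v)\nu(b)$, and its next state depends on $(v,b)$ only through $v$. Suppose the token leaves a writer chosen in proportion to weight. Then the next observed inlet $(v',b)$ has the stationary distribution. Thus $b$ has distribution $\nu$, and given $b$, the writer $v'$ is again chosen in proportion to weight. By induction, the output is i.i.d. with distribution $\nu$.

By the ergodic theorem, the efficiency is
$$\frac{V(0)H(\nu)}{(U(0)+\rho\tau)H(\mu)}.$$
Applying $\partial$ to (3.3) at $0$ gives $U(0)H(\mu)-V(0)H(\nu)=\sum_gR_g\,g\ln g$, which has absolute value at most $2\rho L$. Both claims about the loss follow. ∎

### 3.3 Positivity

For nonzero $A\in\mathbb Z[G]$ and $\omega\in\mathbb R^r$, the *initial form* $\mathrm{in}_\omega A$ is the sum of those terms of $A$ that maximize $\langle\omega,g\rangle$. Initial forms are multiplicative, and $\mathrm{in}_0A=A$. The next lemma is due to Handelman [10]. We include a short derivation for completeness.

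**Lemma 3.3.** *If $(\mathrm{in}_\omega A)(\theta)>0$ for all $\omega$ and $\theta$, then $WA\in\mathbb N[G]$ for some nonzero $W\in\mathbb N[G]$.*

*Proof.* Let $I$ be the support of $A$, and take a variable $z_g$ for each $g\in I$. Consider all differences of two monomials of equal degree that vanish under the substitution $z_g\mapsto[g]$. The ideal they generate is generated by finitely many of them, say $\beta_1,\dots,\beta_j$.

Let $z$ be a common zero of the $\beta_i$ in the simplex, with support $I'$. Identify group elements with their exponent vectors. Let $I''$ consist of the points of $I$ on the smallest face of the convex hull of $I$ that contains $I'$. The barycenter of $I'$ is a convex combination of all of $I''$ with positive rational coefficients. The corresponding binomial vanishes at $z$, which forces $I'=I''$. The binomials in the variables of $I'$ then show that $\ln z_g$ is an affine function on $I'$. Hence $\sum_gA_gz_g$ is a positive multiple of some $(\mathrm{in}_\omega A)(\theta)$, and so is positive.

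By compactness, $\sum_gA_gz_g+M\sum_i\beta_i^2$ is positive on the whole simplex for large $M$. Homogenize with powers of $\sum_gz_g$, apply (F2), and substitute $[g]$ for $z_g$. This gives the result with $W$ a power of $\sum_{g\in I}[g]$. ∎

**Lemma 3.4.** *Let $F=\gcd(1-P,1-Q)$. The following are equivalent:*

1. $\mathcal V_\mu=\mathcal V_\nu$;
2. $F(0)=0$;
3. *$U(1-P)=V(1-Q)$ for some nonzero $U,V\in\mathbb N[G]$.*

*Proof.* Write $1-P=FA$ and $1-Q=FB$, with $A$ and $B$ coprime. Since $\partial P\ne0$, exactly one of $F$ and $A$ vanishes at each point of $\mathcal V_\mu$, and neither vanishes elsewhere. As $\mathcal V_\mu$ is connected, one of the two vanishes on all of $\mathcal V_\mu$ and the other has no zeros. The same holds for $F$, $B$, and $\mathcal V_\nu$.

(1)⇒(2). If $F(0)\ne0$, then $A$ and $B$ both vanish on a manifold of dimension $r-1$. But the common zeros of coprime polynomials in $r$ variables have dimension at most $r-2$, and there are none if $r=1$.

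(2)⇒(3). Now $A$ and $B$ have no zeros. They have the same sign, since $1-P$ and $1-Q$ are both positive at $\lambda$. Replacing $F$ by $-F$ if necessary, we may assume both are positive.

The value $(\mathrm{in}_\omega A)(\theta)$ is a limit of positive multiples of $A(\theta+t\omega)$ as $t\to\infty$, so $\mathrm{in}_\omega A$ is nonnegative everywhere. Suppose it vanishes at $\theta$. Then its gradient vanishes there too, so both $\mathrm{in}_\omega(1-P)=\mathrm{in}_\omega F\cdot\mathrm{in}_\omega A$ and its gradient vanish at $\theta$. But an initial form of $1-P$ that has a zero must be $1-P'$, where $P'$ is a nonempty sum of terms of $P$. By (2.1), $\partial(1-P')>0$, a contradiction.

Thus Lemma 3.3 applies to $A$, and likewise to $B$. Let $W$ be the product of the two multipliers, and take $U=WB$ and $V=WA$.

(3)⇒(1). The functions $U(\theta)$ and $V(\theta)$ are positive everywhere. ∎

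## 4 Lower Bounds

In this section we assume $m<\infty$. Choose $\xi\in\lambda^\perp$ so that the curve $\theta_t=\theta(t\xi)$ satisfies
$$P(\theta_t)=1,\qquad Q(\theta_t)=1+ct^m+O(t^{m+1}),\qquad c\ne0.\tag{4.1}$$
The two lemmas below concern a reduction with at most $N$ states and efficiency at least $1/2$. They hold for arbitrary real probabilities.

### 4.1 Contact of Any Finite Order

Intuitively, as long as the transitions are tight, the exponent vectors of the input and output stay within $O(N)$ of each other. We will see that this makes their low-order conditional moments nearly constant in time. The mismatch in (4.1) then gives the $m$th moment a steady drift, which cannot go on for long.

**Lemma 4.1.** $f=\Omega(N^{-m(m+1)2^m})$.

*Proof.* Let $T\ge N$ be a large integer, and suppose that $f<T^{-2m-2}$. We show that $T=O(N^{m2^{m-1}})$, which implies the lemma. All constants are independent of $T$.

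Cut the output stream into windows of $T$ letters. For a window $b_1\cdots b_T$, let $\tau_n$ be the step at which $b_n$ is emitted. Let $\tau_0$ be the step at which the preceding letter is emitted, or $0$ for the first window. Call the window *spoiled* if some step in $(\tau_0,\tau_T]$ is lossy. These intervals are disjoint for different windows, and their long-run average length is $O(T)$. So the long-run fraction of spoiled windows is almost surely $O(fT)$. Hence some window is spoiled with probability at most $T^{-2m}$. Fix such a window.

Let $\tau$ be the first lossy step after $\tau_0$. Let $x_n$ be the input read during the steps $(\tau_0,\min(\tau_n,\tau)]$, and set
$$D_n=\mu(x_n)/\nu(b_1\cdots b_n)\in G,\qquad 0\le n\le T.$$
If $y$ is the output of these steps, then $\|\mu(x_n)/\nu(y)\|=O(N)$ by (3.2) and Lemma 3.1(1). If $\tau\ge\tau_n$, the segments $y$ and $b_1\cdots b_n$ of the output differ by $O(N)$ letters at each end, so $\|D_n\|=O(N)$. Otherwise the window is spoiled and $|y|\le T$, so $\|D_n\|=O(T)$. Therefore
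$$\mathbb E\|D_n\|^{2m}=O(N^{2m}).\tag{4.2}$$
These bounds also show that $\mu(x_n)\ge2^{-O(T)}$, so $x_n$ has bounded length.

The $\tau_n$ and $\tau$ are stopping times for the input. Since $P(\theta_t)=1$, optional stopping shows that $M_n=\exp\langle\theta_t,\mu(x_n)\rangle$ is a martingale with respect to the input up to step $\tau_n$. That input determines $b_1,\dots,b_n$. Writing $\mathbb E_n$ for expectation conditioned on $b_1,\dots,b_n$ alone, we obtain $\mathbb E_nM_{n+1}=\mathbb E_nM_n$. In terms of $Z_n(t)=\mathbb E_n\exp\langle\theta_t,D_n\rangle$, this says
$$Z_n(t)=\mathbb E_n\big[\exp\langle\theta_t,\nu(b_{n+1})\rangle\,Z_{n+1}(t)\big].\tag{4.3}$$

Expand in powers of $t$:
$$Z_n(t)=1+\sum_{j\ge1}z_{n,j}t^j,\qquad \exp\langle\theta_t,\nu(b)\rangle=1+\sum_{j\ge1}c_j(b)t^j.$$
We have $z_{0,j}=0$. Each $z_{n,j}$ is the conditional expectation of a fixed polynomial of degree at most $j$ in the exponents of $D_n$. By (4.2), there is a $K=O(N^m)$ with $\mathbb Ez_{n,j}^2\le K^2$ for all $n\le T$ and $j\le m$.

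Let $\bar c_j=\sum_b\nu(b)c_j(b)$. By (4.1), $\bar c_j=0$ for $j<m$, and $\bar c_m=c$. Because the protocol is a reduction, $b_{n+1}$ has distribution $\nu$ and is independent of $b_1,\dots,b_n$. Put $\Delta_{n,j}=z_{n+1,j}-z_{n,j}$. Comparing coefficients in (4.3) gives, for $1\le j\le m$,
$$\mathbb E_n\Delta_{n,j}=-\bar c_j-\sum_{0<i<j}\mathbb E_n\big[c_{j-i}(b_{n+1})\,\Delta_{n,i}\big].\tag{4.4}$$
Here we replaced $z_{n+1,i}$ by $\Delta_{n,i}$, which is allowed because $\bar c_{j-i}=0$.

Define $d_j\ge0$ by $d_j^2=T^{-1}\sum_{n<T}\mathbb E\Delta_{n,j}^2$. Sum the identity
$$\Delta_{n,j}^2=z_{n+1,j}^2-z_{n,j}^2-2z_{n,j}\Delta_{n,j}$$
over $n$ and take expectations. For $j<m$, (4.4) and the Cauchy–Schwarz inequality give
$$d_j^2\le K^2/T+O\Big(K\sum_{0<i<j}d_i\Big).$$
By induction, $d_j=O(KT^{-1/2^j})$ for $j<m$. Finally, take expectations in (4.4) with $j=m$ and average over $n$. The left side telescopes, and we get
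$$|c|\le K/T+O\Big(\sum_{0<i<m}d_i\Big)=O\big(N^mT^{-1/2^{m-1}}\big).$$
Since $c\ne0$, this gives $T=O(N^{m2^{m-1}})$. ∎

### 4.2 Contact of Odd Order

When $m$ is odd, the two hypersurfaces cross, and a counting argument gives a much better exponent.

**Lemma 4.2.** *If $m$ is odd, then $f=\Omega(N^{-m-1})$.*

*Proof.* We may assume that $N$ is large. Choose the sign of $t=\pm1/N$ so that $Q(\theta_t)\le1-|c|N^{-m}/2$, and write $\chi=\chi_{\theta_t}$. Then $\mu'=\chi\circ\mu$ is a distribution on $\Sigma$ with $\mu'(a)/\mu(a)=1+O(1/N)$.

Run the protocol from a fixed recurrent state on input with distribution $\mu'$. By (F1), the stationary probabilities are ratios of polynomials in the letter probabilities, with nonnegative coefficients and degree at most $N$. So replacing $\mu$ by $\mu'$ changes the frequency of each transition by a factor $\Theta(1)$. Since $f>0$ by Lemma 4.1, for large $n$ there is an integer $J=\Theta(fn)$ with the following property. With probability at least $1/2$, the first $n$ steps emit $\Theta(n)$ letters and include at most $J$ lossy transitions. Call such inputs of length $n$ *typical*.

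Let $x$ be typical, with output $y$. Applying $\chi$ to (3.2) and using Lemma 3.1(1), we obtain
$$\mu'(x)\le2^{O(NJ)}\chi(\nu(y)).$$
Given $y$, the input $x$ is determined by its lossy transitions, their positions in $y$, the final state, and the tight paths in between. The transitions and the final state can be chosen in $N^{O(J)}$ ways. The positions can be chosen in at most $\binom{|y|+J}{J}=O(1/f)^J$ ways, which is $N^{O(J)}$ by Lemma 4.1. By Lemma 3.1(2), the tight paths can be chosen in $2^{O(NJ)}$ ways.

Now sum over the typical inputs, using $\sum_{|y|=\ell}\chi(\nu(y))=Q(\theta_t)^\ell$:
$$\tfrac12\le2^{O(NJ)}\sum_{\ell=\Theta(n)}Q(\theta_t)^\ell\le O(n)\,2^{O(Nfn)-\Omega(nN^{-m})}.$$
Letting $n\to\infty$ gives $Nf=\Omega(N^{-m})$. ∎

**Theorem 4.3.** *Suppose that $\mu$ and $\nu$ have algebraic probabilities and $m<\infty$, and let $\kappa$ be as in (F3). Then*
$$\varepsilon(N)=\Omega\big(N^{-m(m+1)2^m-\kappa}\big).$$
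*If $m$ is odd, then $\varepsilon(N)=\Omega(N^{-m-1-\kappa})$.*

*Proof.* We may assume that the loss is at most $1/2$. By (F3) and Lemma 3.1(1), every lossy transition has $\ln\sigma(e)=\Omega(N^{-\kappa})$. By Lemma 3.1(3), the loss is $\Omega(fN^{-\kappa})$. Apply Lemmas 4.1 and 4.2. ∎

## 5 Reductions

We now use the networks of §3.2 to construct reductions, first for $m=\infty$ and then for finite $m$.

### 5.1 Arbitrary ⇒ Arbitrary with Efficiency 1

**Theorem 5.1.** *Let $\mu$ and $\nu$ have arbitrary positive real probabilities. There is a finite-state reduction from $\mu$ to $\nu$ with efficiency 1 if and only if $\mathcal V_\mu=\mathcal V_\nu$.*

*Proof.* A finite-state reduction with efficiency 1 has $f=0$, so $m=\infty$ by Lemma 4.1.

Conversely, suppose that $\mathcal V_\mu=\mathcal V_\nu$. Lemma 3.4 gives a network with $R=0$, and by passing to one class we may assume that it is irreducible. No repair sampler is needed, so by Lemma 3.2 it suffices to construct a start sampler. The weights may be irrational, but they are stationary for a chain that we can simulate.

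Fix $b_0\in\Gamma$. Choose a writer $v$ uniformly, using (F4). Then read one input letter for each reader. These letters determine a successor for every inlet. Accept $v$ if every inlet now has a path to $(v,b_0)$, and otherwise start over. This takes finitely many states. By (F1), it returns $v$ with probability proportional to $w(v)\nu(b_0)$, as required. ∎

**Corollary 5.2.** *The existence of a finite-state reduction with efficiency 1 is symmetric in $\mu$ and $\nu$, and it is decidable for rational distributions. If either distribution is uniform on $d$ letters, such a reduction exists if and only if all the probabilities are rational powers of $d$.*

*Proof.* The criterion is symmetric. For rational distributions, we can compute a basis of $G$ from prime factorizations and test condition (2) of Lemma 3.4.

Suppose that $\nu$ is uniform on $d$ letters, so that $\mathcal V_\nu$ is the hyperplane $\langle\theta,d\rangle=0$. If $P=1$ on this hyperplane, then differentiating twice gives $\sum_a\mu(a)\langle\theta,\mu(a)\rangle^2=0$ for every $\theta$ in it. Hence each $\mu(a)$ is a rational power of $d$. Conversely, in that case $r=1$, so $m=\infty$. ∎

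**Example 5.3.** Take $\mu=(p,q)$ and $\nu=(p^3,q^3,pq,pq,pq)$ with $p=1/3$, as in the introduction. Then $p$ and $q$ form a basis of $G$. With $X=[p]$ and $Y=[q]$,
$$1-Q=1-X^3-3XY-Y^3=(1-P)(1+X+Y+X^2-XY+Y^2).$$
The second factor has a negative coefficient, which disappears on multiplication by $X+Y$. This gives a network with two writers and eight readers:
$$V=X+Y,\qquad U=X+Y+(X+Y)^2+X^3+Y^3 .$$
Exchanging $U$ and $V$ gives a reduction from $\nu$ to $\mu$, also with efficiency 1.

No finite-state restart protocol from $\mu$ to $\nu$ has efficiency 1. Such a protocol repeatedly reads a word of a finite complete prefix code and returns to its start state. If all its transitions were tight, then by (3.2) every codeword would have the same probability as some output string. That probability has the form $p^iq^j$ with $i\equiv j\pmod 3$. But the code contains two words that differ only in their last letter, and they cannot both have this property.

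### 5.2 Rational ⇒ Rational with Efficiency $1-\tilde O(N^{-m/(r-1)})$

**Theorem 5.4.** *If $\mu$ and $\nu$ have rational probabilities and $m<\infty$, then*
$$\varepsilon(N)\le N^{-m/(r-1)}(\log N)^{O(1)}.$$

Recall that $m<\infty$ implies $r\ge2$. Intuitively, for any $h$, the choice $U=(1-Q)h$ and $V=(1-P)h$ gives $R=0$. We need an $h$ for which these coefficients are small nonnegative integers, down to weights small enough to discard. We obtain one by rounding down a function that is almost invariant under both $P$ and $Q$. The higher the contact, the more nearly invariant such a function can be.

*Proof.* For each large integer $n$, we construct a reduction with $\tilde O(n^{r-1})$ states and loss $\tilde O(n^{-m})$. This implies the theorem.

*An almost invariant function.* Identify $g\in G$ with its exponent vector, and let $g'$ be the projection of that vector on $\lambda^\perp$. Define
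$$\phi(g)=\exp\Big(-\sqrt{1+|g'|^2/n^2}\Big),$$
regarded as a smooth function of $g'$. Its derivatives of order $j$ are $O(n^{-j}\phi)$.

Let $K(\ell,\xi)$ be the Taylor polynomial in $\xi$, of degree $m-1$, of $\exp(-\ell\alpha(\xi))$, with $\alpha$ as in §2.3. Its constant term is 1, and its coefficients of degree $j$ are polynomials in $\ell$ of degree at most $j$. Set
$$\psi(g)=\big(K(\ell,-\nabla)\phi\big)(g)\quad\text{evaluated at }\ell=\ln g,$$
where $\nabla$ is the gradient in $\lambda^\perp$. We work in the slab $|\ln g|\le2m\ln n$. There, and at bounded distance from it, $\psi=(1+o(1))\phi$. We claim that in the slab,
$$\sum_b\nu(b)\,\psi(g/\nu(b))=\big(1+O(n^{-m}\log^mn)\big)\,\psi(g),\tag{5.1}$$
and likewise for $\mu$.

To see this, subtract $\psi(g)$ from the left side. Expand each derivative of $\phi$ about $g$, keeping derivatives of total order less than $m$. The remainder is $O(n^{-m}\log^mn)\,\phi(g)$. With $\xi=-\nabla$, division of the argument by $\nu(b)$ acts on Taylor expansions as $\exp\langle\xi,\nu(b)\rangle$. So the operator applied to $\phi$ in the retained terms is the Taylor polynomial of degree $m-1$ of
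$$\sum_b\nu(b)\,e^{-(\ell-\ln\nu(b))\alpha(\xi)}e^{\langle\xi,\nu(b)\rangle}-e^{-\ell\alpha(\xi)}=e^{-\ell\alpha(\xi)}\big(Q(\theta(\xi))-1\big).$$
This polynomial is zero by the definition of $m$, which proves (5.1). The same argument applies to $\mu$, since $P(\theta(\xi))=1$.

For a function $h$ on $G$, write $(Ph)(g)=\sum_ah(g/\mu(a))$, and similarly for $Q$. This agrees with multiplication in $\mathbb Z[G]$. Put
$$\Phi(g)=\psi(g)\,g^{-1-\gamma},\qquad\gamma=Cn^{-m}\log^mn .$$
Then $(Q\Phi)(g)=g^{-1-\gamma}\sum_b\nu(b)^{1+\gamma}\psi(g/\nu(b))$, and each $\nu(b)^\gamma$ is $1-\Theta(\gamma)$. For a sufficiently large constant $C$, (5.1) and its analogue for $\mu$ therefore give
$$(1-O(\gamma))\Phi\le Q\Phi\le\Phi,\qquad(1-O(\gamma))\Phi\le P\Phi\le\Phi\tag{5.2}$$
for $n^{-m}\le g\le1$.

*The network.* Let $h(g)=\lfloor\Phi(g)\rfloor$ for $n^{-m}\le g\le1$, and let $h(g)=0$ for $g>1$. The latter agrees with $\lfloor\Phi\rfloor$ within the slab, since $0<\psi<1$. For $g\ge n^{-m}$, define
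$$U_g=h(g)-(Qh)(g),\qquad V_g=h(g)-(Ph)(g),$$
and let $U_g=V_g=0$ for smaller $g$.

These coefficients vanish for $g>1$. For $n^{-m}\le g\le1$, the integer $(Qh)(g)$ is at most $\Phi(g)$ by (5.2), so $0\le U_g\le h(g)$. Moreover,
$$U_g\le|\Gamma|+O(\gamma\Phi(g))=\tilde O(1),$$
since $\Phi(g)=O(n^m)$. The same bounds hold for $V_g$. By the decay of $\phi$, we have $h(g)=0$ unless $|g'|=O(n\log n)$. Thus $U$ and $V$ lie in $\mathbb N[G]$ and are supported in a region of the form
$$|\ln g|=O(\log n),\qquad|g'|=O(n\log n).\tag{5.3}$$
This region has $\tilde O(n^{r-1})$ lattice points, so there are $\tilde O(n^{r-1})$ readers and writers.

For $g\ge n^{-m}$, the coefficient $R_g$ in (3.3) involves only weights that are at least $g$, and it vanishes because $P$ and $Q$ commute. Hence every unmatched inlet or outlet has weight $\Theta(n^{-m})$, and
$$\rho=\tilde O(n^{r-1-m}),\qquad L=O(\log n).\tag{5.4}$$

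Next we bound the total weight from below. Let $\nu_0=\min_b\nu(b)$ and $g_0=\nu_0/5$. Rearranging the sum,
$$U(0)\ge\sum_{g\ge g_0}g\,U_g=\sum_{g\ge g_0}g\,h(g)\sum_{b:\,g\nu(b)<g_0}\nu(b)\ge\nu_0g_0\sum_{g_0\le g<1/5}h(g).$$
In the last sum, $h(g)\ge1$ whenever $|g'|\le n$, because then $\phi(g)\ge e^{-\sqrt2}>1/5$. Each coset of the subgroup generated by $\nu_0$ has exactly one member in $[g_0,1/5)$. For a small constant $\eta>0$, the ball $\|g\|\le\eta n$ meets $\Omega(n^{r-1})$ cosets, and for each of them that member has $|g'|\le n$. Therefore
$$U(0)=\Omega(n^{r-1}),\tag{5.5}$$
and the same argument applies to $V$.

The network is irreducible. Otherwise one of its classes would be a network with $R=0$, and Lemma 3.4 would give $m=\infty$.

*The samplers.* Each of the two samplers must choose, in proportion to weight, from a multiset supported in a region (5.3) with multiplicities $\tilde O(1)$. The weights can have about $n\log n$ bits, so using (F4) directly would take too many states. Instead we use the fact that nearby weights have simple ratios.

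Enclose the region in a cube of side $2^D=O(n\log n)$ and subdivide it dyadically, down to unit cubes that each hold one lattice point. Discard the cubes that contain no member of the multiset. For each remaining cube $B$, let $g_B$ be the largest member in it. If $B$ is a unit cube, let $k_B$ be $D$ times the multiplicity of $g_B$. Otherwise let
$$k_B=\Big\lceil\sum_{B'}k_{B'}\,g_{B'}/g_B\Big\rceil,$$
where $B'$ ranges over the children of $B$. Each sum is at least $D$, so rounding increases it by a factor of at most $1+1/D$. It follows that $k_B=\tilde O(n^{r-1})$.

The sampler starts at the largest cube. From $B$ it moves to the child $B'$ with probability $k_{B'}g_{B'}/(k_Bg_B)$, and with the remaining probability it starts over. At a unit cube it returns one of the copies uniformly. The probabilities telescope, so each member is returned in proportion to its weight. An attempt succeeds with probability at least $(1+1/D)^{-D}\ge1/3$. By (F4), the sampler reads $O(\log n)$ letters on average.

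At a cube of side $s$, the probabilities have a common denominator of $O(s+\log n)$ bits, because $\|g_{B'}/g_B\|=O(s)$ and $G$ consists of rationals. There are $\tilde O((n/s)^{r-1})$ cubes of side $s$ that meet the region. Since $r\ge2$, (F4) gives a total of
$$\sum_{s=1,2,4,\dots,2^D}\tilde O\big(s\,(n/s)^{r-1}\big)=\tilde O(n^{r-1})$$
states.

Lemma 3.2, together with (5.4) and (5.5), now gives a reduction with $\tilde O(n^{r-1})$ states and loss $\tilde O(n^{-m})$. ∎

**Example 5.5.** Let $\mu=(1/3,2/3)$, $X=[1/3]$, and $Y=[2/3]$. For $m\ge1$, define
$$Q_m=(X+Y)^{3m}+(XY)^m(2X-Y)^m.$$
Its coefficients are nonnegative, since $\binom{3m}{m+i}\ge\binom{2m}{m}\binom mi\ge2^m\binom mi$ for $0\le i\le m$. Its total weight is 1, since $2X-Y$ has total weight 0. So $Q_m$ represents a rational distribution $\nu_m$ on $8^m+1$ letters. For instance, $\nu_1=(1,2,2,2,2,2,4,4,8)/27$.

For every $m$, the group $G$ is generated by 2 and 3, so $r=2$ and $\kappa$ is an absolute constant. On $\mathcal V_\mu$, the elements $X$ and $Y$ take values $p$ and $1-p$, and $Q_m-1$ takes the value $p^m(1-p)^m(3p-1)^m$. The order of contact is therefore exactly $m$. For odd $m$, Theorems 4.3 and 5.4 give
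$$\Omega(N^{-m-1-\kappa})\le\varepsilon(N)\le N^{-m}(\log N)^{O(1)}.$$
Thus each additional bit of capacity divides the optimal loss by $2^{m+O(1)}$ on average, and yet no finite capacity eliminates it.

## 6 Conclusion

We have related the tradeoff between state and entropy to the contact between two hypersurfaces. A finite-state reduction without loss exists exactly when they coincide. Otherwise, for rational probabilities, the optimal loss is inverse polynomial in the number of states. For rank two and odd contact, the exponent is the order of contact up to an additive term that depends only on the group of weights.

Several questions remain open. For even contact our lower bound has an exponent exponential in $m$, and we do not know whether a linear exponent holds. For higher rank the hypersurfaces can have different orders of contact in different directions, which our bounds do not exploit. Finally, the proof of Theorem 5.1 goes through Pólya's theorem and gives no useful bound on the size of the smallest reduction with efficiency 1.
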